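# A Fourth-Root Barrier for High-Confidence Loss-Based Gibbs Credible Regions under Elliptical Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xu (2026) construct a Gibbs posterior for the location and shape of an elliptical distribution from estimating equations, arguing that a suitable loss function may be unavailable. Their equations remain valid when the radius depends on the direction. We determine how much is lost in this larger model by using a loss function instead. We fix a dimension $p\ge2$ and a compact parameter set with nonempty interior, and consider the laws of this model whose densities are within a factor $1\pm\kappa$ of a Student density, for an arbitrarily small fixed $\kappa>0$. A highest-posterior-density region is required to contain the true parameter, and to lie within a given radius of it, with probability $1-\alpha$ uniformly over these laws. For large sample sizes $n$ and $e^{-cn}\le\alpha\le n^{-p}$, the smallest radius attainable by a loss-based Gibbs posterior has exact order $(\log(1/\alpha)/n)^{1/4}$. The estimating-equation posterior attains $(\log(1/\alpha)/n)^{1/2}$. The lower bound allows the loss to depend on $n$ and requires no continuity or integrability. At a fixed level $\alpha<1/2$, we prove a lower bound of order $n^{-1/4}$ under a third-moment condition on the loss. We also prove that no loss function is strictly consistent on this class.

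## 1 Introduction

Gibbs posteriors quantify parameter uncertainty when no likelihood is available. In the usual construction, the prior density is multiplied by $\exp(-\eta\sum_i l(\theta,\xi_i))$, where $l$ is a loss function and $\eta$ is a learning rate (Zhang 2006, Bissiri et al. 2016). The resulting credible regions can be calibrated to a prescribed frequentist coverage (Syring and Martin 2019), and may then serve as uncertainty sets in robust optimization. A second construction replaces the empirical loss by the size of an empirical estimating equation (Chernozhukov and Hong 2003).

Chen and Xu (2026) take the second route for the location $\mu$ and shape $\Sigma$ of an elliptical random vector $\xi=\mu+r\Sigma^{1/2}u$. They combine the equation of the spatial median with the equation of Tyler (1987), and prove that the posterior is strongly consistent. Their motivation is that a valid loss function may not exist. They support this by observing that natural candidates need not be integrable, but they do not prove an impossibility result.

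This leaves two questions. The first concerns *existence*: are their equations valid on a model in which every loss function fails? The second concerns *accuracy*: if the loss may be redesigned for each sample size, does the failure have any statistical cost?

The equations of Chen and Xu use only the direction of $\xi-\mu$. They therefore remain valid when $r$ depends on $u$, that is, for distributions with elliptical directions (Randles 1989). These are also called generalized elliptical distributions, and they can describe asymmetric asset returns (Frahm 2004). We show that the answer to both questions is yes as soon as an arbitrarily small amount of such dependence is allowed.

The existence question belongs to the theory of elicitability. Osband's principle relates the gradient of a smooth consistent loss to an estimating function (Osband 1985, Fissler and Ziegel 2016), and Dimitriadis et al. (2022) connect this theory with M-estimation. Vector parameters that have an estimating equation but no consistent loss are known; see Frongillo and Kash (2015), and Jia (2026) for a related separation involving central moments.

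Two earlier works are closest to ours. Fissler and Hoga (2024) show that certain systemic risk measures, which are also defined in two steps, have a lexicographically ordered loss but no real-valued one. Dimitriadis et al. (2020) show that the best estimating equation can have a smaller asymptotic variance than the best loss. The first result is qualitative, and the second compares constants at the rate $n^{-1/2}$. To our knowledge, a gap in the rate itself has not been established before.

The contributions of this paper are the following.

- **A lower bound for every loss function.** For every loss and every small $\rho>0$, there is a law close to a Student law under which a shape at distance at least $\rho$ is ranked no worse than the truth with probability at least $c\rho^{4p-2}e^{-Cn\rho^4}$ (Theorem 1). The proof couples the samples of many testing problems so that their empirical loss differences sum to exactly zero.

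- **Nonexistence of a consistent loss.** On the same class of laws, no loss has the true parameter as its unique expected-loss minimizer (Theorem 2). We assume no regularity in the parameter, not even measurability.

- **Matching upper bounds.** On compact parameter sets, an explicit loss attains the exponent $n\rho^4$, while the equations of Chen and Xu attain $n\rho^2$ (Theorem 3). At high confidence levels, the best loss-based radius thus has the order of the square root of the parametric radius (Corollary 1).

Section 2 introduces the model and the accuracy criterion. Section 3 gives the impossibility results, and Section 4 gives the upper bounds. Section 5 concludes. Lemmas and proofs are collected in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\mathbb U^{p-1}$ for the unit sphere in $\mathbb R^p$. The symmetric and the positive definite $p\times p$ matrices are denoted by $\mathbb S^p$ and $\mathbb S^p_{++}$. The parameter space is
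$$\Theta=\mathbb R^p\times\{\Sigma\in\mathbb S^p_{++}:\operatorname{tr}\Sigma=p\},\qquad \|(\mu,\Sigma)\|=\|\mu\|+\|\Sigma\|_{\mathrm F}.$$
We put $\mathbb T=\mathbb R/\mathbb Z$, write $\mathbf e_j$ for the coordinate vectors, and identify a law with its density. The positive constants $c,C$ may change from line to line. They depend only on the quantities $p,\nu,\kappa,\Theta_0$ fixed below, and on $B$ where it appears.

## 2 Preliminaries

### 2.1 Distributions with Elliptical Directions

Throughout the paper, $p\ge2$, and $\Theta_0$ is a compact subset of $\Theta$ with nonempty interior relative to $\Theta$.

**Definition 1 (Elliptical directions).** A random vector $\xi$ has *elliptical directions* with parameter $\theta=(\mu,\Sigma)$ if $\xi\overset d=\mu+r\Sigma^{1/2}u$, where $u$ is uniform on $\mathbb U^{p-1}$ and $r>0$ may depend on $u$. Equivalently, $(\xi-\mu)/\|\xi-\mu\|$ has the angular central Gaussian density
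$$\omega_\Sigma(v)=|\mathbb U^{p-1}|^{-1}\det(\Sigma)^{-1/2}(v^\top\Sigma^{-1}v)^{-p/2}.$$

Our lower bounds need only a small part of this model. Fix $\nu>0$ and $\kappa\in(0,1/2]$. Let
$$f_\theta(x)\propto\det(\Sigma)^{-1/2}\big(1+(x-\mu)^\top\Sigma^{-1}(x-\mu)/\nu\big)^{-(\nu+p)/2}$$
be the Student density, and put $f_*=f_{(0,I)}$. Define
$$\mathcal P_\theta=\{f:\ f\text{ has elliptical directions with parameter }\theta,\ \ |f/f_\theta-1|\le\kappa\}.$$

Our upper bounds hold on a larger class. Let $\mathcal D_\theta(B)$ consist of the laws with elliptical directions and parameter $\theta$ that have a density bounded by $B$ and satisfy $\mathbb P(\|\xi\|\le B)\ge1/2$. If $B$ is large enough, then $\mathcal P_\theta\subset\mathcal D_\theta(B)$ for all $\theta\in\Theta_0$.

### 2.2 Gibbs Posteriors and Credible Regions

A *loss* is any function $l:\Theta_0\times\mathbb R^p\to\mathbb R$ that is measurable in its second argument. For i.i.d. observations $\xi_1,\dots,\xi_n$, let
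$$L_n(\theta)=\sum_{i=1}^n l(\theta,\xi_i).$$
The loss-based Gibbs posterior has density proportional to $e^{-\eta L_n}\pi$. A deterministic learning rate and a positive prior density can be absorbed into the loss, by replacing $l$ with $\eta l-n^{-1}\log\pi$. After this change, the highest-posterior-density regions are the sublevel sets of $L_n$.

Chen and Xu (2026) use the estimating function $\varphi=(\varphi_1,\varphi_2)$, where
$$\varphi_1(\mu,x)=\frac{x-\mu}{\|x-\mu\|},\qquad
\varphi_2(\theta,x)=\frac\Sigma p-\frac{(x-\mu)(x-\mu)^\top}{(x-\mu)^\top\Sigma^{-1}(x-\mu)}.$$
We set $\varphi=0$ at $x=\mu$. Let $\Phi_n(\theta)=n^{-1}\sum_i\varphi(\theta,\xi_i)$ and $\Phi=(\Phi_1,\Phi_2)=\mathbb E\Phi_n$. Their posterior has density proportional to $e^{-\eta n\|\Phi_n\|}\pi$. With the uniform prior on $\Theta_0$, its highest-posterior-density regions are the sublevel sets of $\|\Phi_n\|$.

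**Definition 2 (Accurate level region).** A *level region* of a criterion $S_n$ is a set $\{\theta\in\Theta_0:S_n(\theta)\le t\}$, where $t$ may depend on the data in any way. It is *$(\rho,\alpha)$-accurate* on $\mathcal P$ if the following holds for every $\theta_0\in\Theta_0$ and every law in $\mathcal P_{\theta_0}$: with probability at least $1-\alpha$, the region contains $\theta_0$ and is contained in $\{\theta:\|\theta-\theta_0\|<\rho\}$. Accuracy on $\mathcal D(B)$ is defined in the same way.

Because the threshold is arbitrary, the definition covers any data-driven calibration of the credibility level. Under a uniform prior, it also covers any data-driven learning rate.

## 3 Limits of Gibbs Posterior Inference Based on Loss Functions

For a loss $l$ and a radius $\rho>0$, define the *ranking risk*
$$R_n(l,\rho)=\sup\ P^n\big(L_n(\theta_1)\le L_n(\theta_0)\big).$$
The supremum is over $\theta_0,\theta_1\in\Theta_0$ with $\|\Sigma_1-\Sigma_0\|_{\mathrm F}\ge\rho$, and over $P\in\mathcal P_{\theta_0}$. On the event in this definition, every level region that contains $\theta_0$ also contains $\theta_1$. Hence
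$$L_n\text{ has a }(\rho,\alpha)\text{-accurate level region on }\mathcal P\quad\Longrightarrow\quad R_n(l,\rho)\le\alpha.\tag{1}$$

### 3.1 A Balanced Coupling

For a single pair of parameters at distance $\rho$, there is a test whose error exponent has order $n\rho^2$. To obtain a stronger lower bound, we must use the fact that one loss function ranks all pairs at once. As in cyclic monotonicity arguments (Rochet 1987), we use the cancellation of loss differences around cycles. Here the cancellation takes place in every realization of the samples.

Consider a finite directed graph in which each edge $e$, from $e^-$ to $e^+$, is paired with a reverse edge $\bar e\ne e$. A *circulation* is a real function $z$ on the edges such that $z(\bar e)=-z(e)$ and $\sum_{e:\,e^-=v}z(e)=0$ at every vertex $v$.

**Proposition 1.** *Let $\bar f_e=\bar f_{\bar e}$ be probability densities on $\mathbb R^p$. For $i$ in a countable set, let $z_i$ be a random circulation with values in $\{-1,0,1\}$, and let $g_i$ be a function with $\int g_i=0$. Assume that $\sum_i|g_i|\le\bar f_e/2$ for every $e$. Then*
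$$q_e=\bar f_e+\sum_i\mathbb E[z_i(e)]\,g_i$$
*is a probability density. Moreover, there are jointly distributed random vectors $X_e\sim q_e$ such that, for every real function $l$ of a vertex and a point,*
$$\sum_e\big[l(e^+,X_e)-l(e^-,X_e)\big]=0.\tag{2}$$

### 3.2 The Lower Bound

**Theorem 1.** *There are constants $c,C,\rho_0>0$ such that the following assertions hold for every $n\ge1$, every $\rho\in(0,\rho_0]$ and every loss $l$.*

*(i) The ranking risk satisfies*
$$R_n(l,\rho)\ge c\,\rho^{4p-2}\exp(-Cn\rho^4).$$

*(ii) Suppose that, whenever $\|\Sigma_1-\Sigma_0\|_{\mathrm F}\ge\rho$, the variable $Y=l(\theta_1,\xi)-l(\theta_0,\xi)$ with $\xi\sim f_*$ satisfies $\mathbb E|Y-\mathbb EY|^3\le\beta(\operatorname{Var}Y)^{3/2}<\infty$. Then*
$$R_n(l,\rho)\ge\frac12-\frac{C\beta}{\sqrt n}-C\sqrt n\,\rho^2.$$

Part (i) applies to every loss and is informative at high confidence levels. Part (ii) concerns a fixed level $\alpha<1/2$. Take $\rho=c_\alpha n^{-1/4}$ with a small constant $c_\alpha$, and suppose that the moment condition holds with $\beta=o(\sqrt n)$. Then, by (1), no level region is $(\rho,\alpha)$-accurate for large $n$.

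The fourth power arises as follows. We apply Proposition 1 to a graph whose edges move the shape by $\pm w$ and the location by about $\delta$. Averaging over the two shape moves perturbs the law of the direction by order $w^2$. Moving the center perturbs it by order $\delta$, in a way that depends on the radii. When the radii may depend on the direction, the two effects can be made to cancel with $\delta\asymp w^2$. Each $q_e$ is then within $O(w^2)$ of a law whose true parameter is $e^-$. Replacing $q_e$ by that law costs a factor $\exp(-Cnw^4)$.

### 3.3 Nonexistence of a Consistent Loss Function

A loss is *strictly consistent* on $\mathcal P$ if, for all distinct $\theta_0,\theta\in\Theta_0$ and every law in $\mathcal P_{\theta_0}$, the difference $l(\theta,\xi)-l(\theta_0,\xi)$ is integrable and has positive expectation.

**Theorem 2.** *For every $p\ge2$, $\nu>0$ and $\kappa\in(0,1/2]$, no loss is strictly consistent on $\mathcal P$.*

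Since $\nu$ can be arbitrarily large, the obstruction does not come from a lack of low-order moments.

**Remark 1 (The dependence is needed).** For exactly elliptical laws with $0<\mathbb Er^2<\infty$, the loss $\det(\Sigma)^{1/p}(x-\mu)^\top\Sigma^{-1}(x-\mu)$ has expectation
$$\det(\Sigma)^{1/p}\Big(\tfrac1p\mathbb E[r^2]\operatorname{tr}(\Sigma^{-1}\Sigma_0)+(\mu-\mu_0)^\top\Sigma^{-1}(\mu-\mu_0)\Big).$$
By the arithmetic–geometric mean inequality, this is minimized only at $\theta_0$. Our impossibility results concern laws with elliptical directions. We make no such claim for the exactly elliptical model.

## 4 Matching Upper Bounds

Let
$$\lambda(\theta,x)=\log\big(\varphi_1(\mu,x)^\top\Sigma^{-1}\varphi_1(\mu,x)\big)+\tfrac1p\log\det\Sigma$$
be Tyler's angular loss, with $\lambda=0$ at $x=\mu$. For $K>0$, define
$$l_K(\theta,x)=K\|x-\mu\|+\lambda(\theta,x).$$
A large weight $K$ limits the bias that $\lambda$ induces in the location. It also magnifies the sampling noise against which shapes are compared.

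**Theorem 3.** *For every $B>0$ there are constants $c,C>0$ such that the following assertions hold for all $n\ge1$ and $\rho\in(0,1]$.*

*(i) The criterion $\|\Phi_n\|$ has a level region that is $(\rho,2e^{-cn\rho^2})$-accurate on $\mathcal D(B)$.*

*(ii) With $K=C/\rho^2$, the empirical loss of $l_K$ has a level region that is $(\rho,2e^{-cn\rho^4})$-accurate on $\mathcal D(B)$.*

Part (i) is a standard consequence of identification and uniform convergence, and we include it as the benchmark. Part (ii) shows that the exponent in Theorem 1(i) is sharp.

**Corollary 1.** *Let $\rho_{\rm loss}(n,\alpha)$ be the infimum of the radii $\rho$ for which some loss has a $(\rho,\alpha)$-accurate level region on $\mathcal P$. Let $\rho_{\rm eq}(n,\alpha)$ be the corresponding infimum for $\|\Phi_n\|$. There are constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $e^{-cn}\le\alpha\le n^{-p}$,*
$$c\Big(\frac{\log(1/\alpha)}n\Big)^{1/4}\le\rho_{\rm loss}(n,\alpha)\le C\Big(\frac{\log(1/\alpha)}n\Big)^{1/4},\qquad
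\rho_{\rm eq}(n,\alpha)\le C\Big(\frac{\log(1/\alpha)}n\Big)^{1/2}.$$

**Remark 2 (Scope of the lower bound).** The lower bound concerns the ordering of parameters by posterior density, and hence highest-posterior-density regions. It does not bound the error of a point estimator, the contraction rate of the posterior mass, or the size of a confidence set built around an estimator by other means.

## 5 Concluding Remarks

Under elliptical directions, the estimating equations of Chen and Xu (2026) cannot be replaced by a loss function without cost. No loss is strictly consistent. At high confidence levels, the best loss-based regions shrink at the fourth-root rate, even when the loss is designed for the given sample size.

Three questions remain open. First, our fixed-level bound uses a moment condition, and we do not determine the fixed-level rate for completely arbitrary losses. Second, we do not track how the constants depend on $p$ and $\kappa$. Third, Proposition 1 does not use the elliptical structure, so it may give rate gaps for other two-step parameters, such as those of Fissler and Hoga (2024).

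## A Lemmas and Proofs

### A.1 Lemmas

Let $\mathcal B$ be the Banach space of functions $g$ such that $g/f_*$ is bounded and uniformly continuous, with norm $\|g\|_*=\sup|g|/f_*$. For $\theta$ in a compact set, the formula for $f_\theta$ gives $cf_*\le f_\theta\le Cf_*$. It also shows that each partial derivative of $f_\theta(x)$ in $(\theta,x)$ is bounded by a multiple of $f_*(x)$. Therefore $\theta\mapsto f_\theta$ is a smooth map into $\mathcal B$, and $\|g(\cdot-y)-g\|_*\to0$ as $y\to0$ for each $g\in\mathcal B$.

Define the angular marginal about $\mu$ and its kernel by
$$\mathcal A_\mu g(v)=\int_0^\infty g(\mu+rv)r^{p-1}\,dr,\qquad T_\mu=\{g\in\mathcal B:\mathcal A_\mu g=0\}.$$
The operators $\mathcal A_\mu:\mathcal B\to C(\mathbb U^{p-1})$ are uniformly bounded for bounded $\mu$. We have $\mathcal A_\mu f_\theta=\omega_\Sigma$, and every element of $T_\mu$ has integral zero.

**Lemma A.1.** *There is $\kappa_0>0$ such that the following hold for all $\theta=(\mu,\Sigma)\in\Theta_0$.*

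*(i) If $g\in T_\mu$ and $\|g\|_*\le2\kappa_0$, then $f_\theta+g\in\mathcal P_\theta$.*

*(ii) For each $g\in\mathcal B$, there is $g'\in T_\mu$ with $\|g-g'\|_*\le C\sup|\mathcal A_\mu g|$.*

*Proof.* For (i), choose $\kappa_0$ so that $2\kappa_0f_*\le\kappa f_\theta$ for all $\theta\in\Theta_0$. Then $f_\theta+g$ satisfies the ratio bound and has angular marginal $\omega_\Sigma$.

For (ii), fix a continuous function $k$ supported in $[1,2]$ with $\int k(r)r^{p-1}dr=1$, and take
$$g'(\mu+rv)=g(\mu+rv)-k(r)\,\mathcal A_\mu g(v).\qquad\square$$

We will place the locations on a smoothly immersed torus $\mu:\mathbb T^{p-1}\to\mathbb R^p$. Such immersions exist by induction on $p$, starting from a circle. Indeed, if $(\mu_1,\dots,\mu_p)$ is one and is translated so that $\mu_p>0$, then
$$(\mu_1,\dots,\mu_{p-1},\ \mu_p\cos2\pi\tau_p,\ \mu_p\sin2\pi\tau_p)$$
immerses $\mathbb T^p$ in $\mathbb R^{p+1}$. After rescaling, the image fits in any given ball.

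The next lemma expresses a change of shape as a divergence along the torus. We write $\partial_j=\partial/\partial\tau_j$, and $D\omega_\Sigma[S]$ for the derivative of $\omega_\Sigma$ with respect to $\Sigma$ in the direction $S$.

**Lemma A.2.** *Let $\mu:\mathbb T^{p-1}\to\mathbb R^p$ be a smooth immersion. There are smooth maps $\psi_j:\mathbb T^{p-1}\times\mathbb S^p_{++}\times\mathbb S^p\to\mathcal B$ for $1\le j\le p-1$, linear in the last argument, such that*
$$\psi_j(\tau,\Sigma,S)\in T_{\mu(\tau)},\qquad
\mathcal A_{\mu(\tau)}\sum_j\partial_j\psi_j(\tau,\Sigma,S)=D\omega_\Sigma[S].$$
*Translating the immersion translates the functions $\psi_j(\tau,\Sigma,S)$.*

*Proof.* Choose a signed function $h\in C_c^\infty(0,\infty)$ with
$$\int h(r)r^{p-1}dr=|\mathbb U^{p-1}|^{-1},\qquad\int h(r)r^p\,dr=0,$$
and put $h_\Sigma(y)=\det(\Sigma)^{-1/2}h(\|\Sigma^{-1/2}y\|)$. Integration along rays gives
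$$\mathcal A_0h_\Sigma=\omega_\Sigma,\qquad (m^\top y)\,h_\Sigma(y)\in T_0\quad\text{for every }m\in\mathbb R^p.\tag{3}$$
For any matrix $M$, the linear map $e^{tM}$ pushes $h_\Sigma$ forward to $h_{\Sigma_t}$, where $\Sigma_t=e^{tM}\Sigma e^{tM^\top}$. Differentiating at $t=0$ yields
$$\mathcal A_0\big(-\operatorname{div}(My\,h_\Sigma(y))\big)=D\omega_\Sigma[M\Sigma+\Sigma M^\top].\tag{4}$$

Let $H$ be the orthogonal projection onto the hyperplane spanned by the vectors $\partial_j\mu(\tau)$, and let $H^\perp=I-H$. Define
$$S'=S-\frac{\operatorname{tr}(H^\perp S)}{\operatorname{tr}(H^\perp\Sigma)}\,\Sigma,\qquad
M=\big(HS'-\tfrac12HS'H\big)\Sigma^{-1}.$$
Since $H^\perp$ has rank one, $H^\perp S'H^\perp=0$. Hence
$$M\Sigma+\Sigma M^\top=S'-H^\perp S'H^\perp=S'.$$
The density $\omega_\Sigma$ is unchanged when $\Sigma$ is rescaled, so $D\omega_\Sigma[S']=D\omega_\Sigma[S]$.

The range of $M$ lies in the hyperplane. Thus $M=\sum_j\partial_j\mu(\tau)\,m_j^\top$ for unique vectors $m_j$, which are smooth in $(\tau,\Sigma,S)$ and linear in $S$. With $y=x-\mu(\tau)$, set
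$$\psi_j(\tau,\Sigma,S)(x)=(m_j^\top y)\,h_\Sigma(y).$$
This function belongs to $T_{\mu(\tau)}$ by (3). Moreover,
$$\sum_j\partial_j\psi_j=-\operatorname{div}(My\,h_\Sigma(y))+\sum_j\big((\partial_jm_j)^\top y\big)h_\Sigma(y).$$
The last sum has angular marginal zero by (3), and (4) completes the proof. $\square$

The remaining two lemmas are used for the upper bounds. Write $\Lambda(\theta)=\mathbb E\lambda(\theta,\xi)$.

**Lemma A.3.** *Let $\theta_0\in\Theta_0$, let the law of $\xi$ belong to $\mathcal D_{\theta_0}(B)$, and let $\theta\in\operatorname{conv}\Theta_0$. Then $\Phi(\theta_0)=0$, and*
$$-(\mu-\mu_0)^\top\Phi_1(\mu)\ge c\|\mu-\mu_0\|^2,\tag{5}$$
$$\Lambda(\theta)-\Lambda(\theta_0)\ge c\|\Sigma-\Sigma_0\|_{\mathrm F}^2-C\|\mu-\mu_0\|,\tag{6}$$
$$\|\Phi(\theta)\|\ge c\|\theta-\theta_0\|.\tag{7}$$

*Proof.* The symmetry of $u$ and the identity $\mathbb Euu^\top=I/p$ give $\Phi(\theta_0)=0$.

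Write $\mu=\mu_0+dv$ with $\|v\|=1$ and $d\ge0$, and let $\ell=\mu_0+\mathbb Rv$. Differentiating $v^\top\varphi_1$ along $\ell$ and applying Tonelli's theorem gives
$$-v^\top\Phi_1(\mu)=\int_0^d\mathbb E\,\frac{\operatorname{dist}(\xi,\ell)^2}{\|\xi-\mu_0-tv\|^3}\,dt.$$
The density is bounded and $p\ge2$. Hence, with probability at least $1/4$, we have both $\|\xi\|\le B$ and $\operatorname{dist}(\xi,\ell)\ge c$. This proves (5).

Next, write $\Sigma_0^{1/2}\Sigma^{-1}\Sigma_0^{1/2}=\gamma e^A$, where $\gamma>0$ and $A\in\mathbb S^p$ has trace zero. By compactness, $\|A\|_{\mathrm F}\le C$ and $c\le\gamma\le C$. The matrix $\Sigma$ is the trace normalization of $\Sigma_0^{1/2}e^{-A}\Sigma_0^{1/2}$, so $\|\Sigma-\Sigma_0\|_{\mathrm F}\le C\|A\|_{\mathrm F}$.

Let $G(t)=\mathbb E\log(u^\top e^{tA}u)$, so that $G(0)=G'(0)=0$. Work in an eigenbasis of $A$, with eigenvalues $A_j$, and let $W_j=u_j^2e^{tA_j}/(u^\top e^{tA}u)$. For $t\in[0,1]$ we have $W_j\ge cu_j^2$, and therefore
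$$G''(t)=\tfrac12\,\mathbb E\sum_{j,k}W_jW_k(A_j-A_k)^2\ge c\|A\|_{\mathrm F}^2.$$
Direct substitution gives
$$\Lambda(\mu_0,\Sigma)-\Lambda(\theta_0)=G(1),\qquad
\operatorname{tr}\big(Ae^A\,\Sigma_0^{-1/2}\Phi_2(\mu_0,\Sigma)\Sigma_0^{-1/2}\big)=-G'(1)/\gamma.$$
It follows that
$$\Lambda(\mu_0,\Sigma)-\Lambda(\theta_0)\ge c\|\Sigma-\Sigma_0\|_{\mathrm F}^2,\qquad
\|\Phi_2(\mu_0,\Sigma)\|_{\mathrm F}\ge c\|\Sigma-\Sigma_0\|_{\mathrm F}.$$

Finally, $\lambda$ and $\varphi_2$ are uniformly Lipschitz functions of the unit vector $\varphi_1$, and
$$\|\varphi_1(\mu,x)-\varphi_1(\mu_0,x)\|\le2d/\|x-\mu_0\|.$$
The density bound and $p\ge2$ give $\mathbb E\|\xi-\mu_0\|^{-1}\le C$. Thus replacing $\mu_0$ by $\mu$ changes $\Lambda$ and $\Phi_2$ by at most $Cd$. This proves (6). Together with $\|\Phi_1(\mu)\|\ge cd$, it also proves (7). $\square$

**Lemma A.4.** *Let*
$$Z_n=\sup_{\theta\in\operatorname{conv}\Theta_0}\Big\{\|\Phi_n(\theta)-\Phi(\theta)\|+\Big|\frac1n\sum_i\lambda(\theta,\xi_i)-\Lambda(\theta)\Big|\Big\}.$$
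*For every law of $\xi$ and every $t>0$, we have $\mathbb P(Z_n>t)\le2e^{-cnt^2}$.*

*Proof.* The entries of $\varphi$ and the function $\lambda$ are uniformly bounded on $\operatorname{conv}\Theta_0\times\mathbb R^p$. The entries of $\varphi$ and the function $e^{p\lambda}$ are semialgebraic in $(\theta,x)$. A semialgebraic family of sets has finite VC dimension (Stengle and Yukich 1989). Hence the entries of $\varphi$, and also $\lambda$, form VC-subgraph classes indexed by $\theta$.

For a uniformly bounded VC-subgraph class, the expected uniform deviation is at most $C/\sqrt n$, whatever the sampling law (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). The bounded differences inequality now gives the claim for $t\ge2C/\sqrt n$. For smaller $t$, the claim is trivial once $c$ is small enough. $\square$

### A.2 Proof of Proposition 1

We have $\sum_i\int|g_i|\le1/2$. Select the index $i$ with probability $\int|g_i|$, and select no index with the remaining probability.

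If $i$ is selected, draw a copy $z$ of $z_i$. Independently, draw $X^+$ and $X^-$ with densities $2g_i^+/\int|g_i|$ and $2g_i^-/\int|g_i|$, where $g_i^\pm$ are the positive and negative parts of $g_i$. If no index is selected, put $z=0$. Set $X_e=X^+$ on every edge with $z(e)=1$, and $X_e=X^-$ on every edge with $z(e)=-1$.

These assignments contribute the following subprobability density to the law of $X_e$:
$$\sum_i2\big[\mathbb P(z_i(e)=1)g_i^++\mathbb P(z_i(e)=-1)g_i^-\big]=r_e+\sum_i\mathbb E[z_i(e)]\,g_i,$$
where $r_e=\sum_i\mathbb E|z_i(e)|\,|g_i|$. Its mass is $\int r_e$, and $r_e=r_{\bar e}\le\bar f_e/2$.

To each pair $\{e,\bar e\}$ with $z(e)=0$, assign one common, freshly drawn value with density $(\bar f_e-r_e)/(1-\int r_e)$. Then $X_e$ has density $q_e$.

It remains to check (2). The edges with $z(e)=0$ cancel in pairs. At each vertex, the outgoing edges with $z=1$ are as many as the outgoing edges with $z=-1$. By antisymmetry, they are also as many as the incoming edges with $z=1$. All edges with $z=1$ carry the same value $X^+$, so their terms in (2) sum to zero. The same argument applies to the edges with $z=-1$. $\square$

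### A.3 Proof of Theorem 1

**Step 1: the graph.** Fix a smooth immersion $\mu:\mathbb T^{p-1}\to\mathbb R^p$ and a circle of shapes
$$\Sigma(s)=\bar\Sigma+r_0(E_1\cos2\pi s+E_2\sin2\pi s),\qquad s\in\mathbb T,$$
where $E_1,E_2$ are orthonormal symmetric matrices of trace zero. Choose them so that $\theta(\tau,s)=(\mu(\tau),\Sigma(s))$ always lies in $\Theta_0$. With the maps of Lemma A.2, abbreviate $\psi_j(\tau,s)=\psi_j(\tau,\Sigma(s),\Sigma'(s))$. Then
$$\psi_j(\tau,s)\in T_{\mu(\tau)},\qquad\mathcal A_{\mu(\tau)}\sum_j\partial_j\psi_j(\tau,s)=\partial_s\omega_{\Sigma(s)}.\tag{8}$$

Let $L\ge1$ be a constant to be chosen in Step 2, and put
$$w=1/\lfloor4r_0/\rho\rfloor,\qquad\delta=1/\lfloor1/(Lw^2)\rfloor.$$
Once $L$ is fixed, we take $\rho_0$ so small that
$$\frac{\rho}{4r_0}\le w\le\frac{\rho}{2r_0}\le\frac12,\qquad Lw^2\le\delta\le2Lw^2\le w.$$

The vertices are the points $(\tau,s)$ of the grid with mesh $\delta$ in each coordinate of $\tau$ and mesh $w$ in $s$. For each vertex and all signs $a\in\{\pm1\}^{p-1}$ and $b\in\{\pm1\}$, there is an edge
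$$e:\ (\tau,s)\longrightarrow(\tau+\delta a,\ s+bw).$$
Its reverse has signs $(-a,-b)$. The number of edges is
$$N=2^p\delta^{-(p-1)}w^{-1}\le C\rho^{-(2p-1)}.$$
The shapes at the two ends of an edge are at distance $2r_0\sin\pi w\ge4r_0w\ge\rho$. We put
$$\bar f_e=\tfrac12\big(f_{\theta(e^-)}+f_{\theta(e^+)}\big).$$

**Step 2: the circulations.** For any function $\phi$ on $\mathbb T^p$, define
$$(D_j\phi)(e)=a_jb\Big[\phi\big(\tau+\tfrac\delta2(a-a_j\mathbf e_j),\ s+bw\big)-\phi\big(\tau+\tfrac\delta2(a+a_j\mathbf e_j),\ s\big)\Big].$$
Reversing the edge exchanges the two evaluation points and leaves $a_jb$ unchanged. Thus $D_j\phi$ is antisymmetric. The first evaluation point does not depend on $a_j$, and the second does not depend on $b$. Hence the sum over all $(a,b)$ is zero. So $D_j\phi$ is a circulation for every real function $\phi$.

Define
$$J_e=\frac w{2\delta}\sum_j(D_j\psi_j)(e),\qquad q_e=\bar f_e+J_e.$$

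We check that $q_e$ has the form required by Proposition 1. Expand the smooth map $\psi_j:\mathbb T^p\to\mathcal B$ in a real Fourier series $\psi_j=\sum_k\phi_k\,g_{jk}$, where the $\phi_k$ are sines and cosines. The coefficients $g_{jk}\in\mathcal B$ have integral zero, and their norms decay faster than any power of the frequency. With $M_k=1+\operatorname{Lip}(\phi_k)$, we therefore have $\sum_{j,k}M_k\|g_{jk}\|_*\le C$.

Let $U$ be uniform on $[0,1]$, and put
$$z_{jk}=D_j\Big\lfloor\frac{\phi_k}{2wM_k}+U\Big\rfloor,\qquad\tilde g_{jk}=\frac{w^2}{\delta}M_k\,g_{jk}.$$
The two evaluation points in $D_j$ are at distance at most $2w$. Hence the circulation $z_{jk}$ takes values in $\{-1,0,1\}$. Since $\mathbb E\lfloor y+U\rfloor=y$,
$$J_e=\sum_{j,k}\mathbb E[z_{jk}(e)]\,\tilde g_{jk},\qquad\|J_e\|_*\le\sum_{j,k}\|\tilde g_{jk}\|_*\le\frac CL.$$
This constant $C$ does not depend on $L$. Fix $L$ so large that $\|J_e\|_*\le\kappa_0$ and $\sum_{j,k}|\tilde g_{jk}|\le\bar f_e/2$ for all $e$. Proposition 1 now provides vectors $X_e\sim q_e$ satisfying (2).

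**Step 3: each $q_e$ is close to the model.** Fix an edge as above, and write $\theta=\theta(\tau,s)$ and $\mathcal A=\mathcal A_{\mu(\tau)}$. The map $(\zeta,s')\mapsto\mathcal A\psi_j(\tau+\zeta,s')$ has uniformly bounded second derivatives. By (8), it vanishes at $\zeta=0$ for every $s'$. Hence, for $\|\zeta\|\le C\delta$ and $|s'-s|\le w$,
$$\mathcal A\psi_j(\tau+\zeta,s')=\sum_k\zeta_k\,\mathcal A\partial_k\psi_j(\tau,s)+O(\delta w).$$
Apply this at the two evaluation points of $D_j$. The first value of $\zeta$ minus the second is $-\delta a_j\mathbf e_j$, so
$$\mathcal A(D_j\psi_j)(e)=-b\delta\,\mathcal A\partial_j\psi_j(\tau,s)+O(\delta w).$$
Summing over $j$ and using (8), we obtain
$$\mathcal AJ_e=-\frac{bw}2\,\partial_s\omega_{\Sigma(s)}+O(w^2).$$
On the other hand, Taylor's formula in $\mathcal B$ gives
$$\mathcal A\bar f_e=\omega_{\Sigma(s)}+\frac{bw}2\,\partial_s\omega_{\Sigma(s)}+O(\delta+w^2).$$
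The terms of order $w$ cancel, and therefore $\sup|\mathcal A(q_e-f_\theta)|\le C\rho^2$.

By Lemma A.1(ii), there is $g'\in T_{\mu(\tau)}$ with $\|q_e-f_\theta-g'\|_*\le C\rho^2$. For small $\rho_0$, we also have $\|g'\|_*\le\kappa_0+C\rho\le2\kappa_0$. Lemma A.1(i) shows that $\tilde q_e=f_\theta+g'$ belongs to $\mathcal P_{\theta(e^-)}$. Since $\tilde q_e\ge cf_*$,
$$\chi^2(q_e,\tilde q_e)=\int\frac{(q_e-\tilde q_e)^2}{\tilde q_e}\le C\rho^4.\tag{9}$$

**Step 4: proof of part (i).** Let $F_e$ be the set of samples for which $L_n(\theta(e^+))\le L_n(\theta(e^-))$. Take $n$ independent copies of the family $(X_e)$. Each edge then receives an i.i.d. sample from $q_e$.

By (2), the empirical loss differences of the $N$ edges sum to zero. At least one of them is therefore nonpositive. It follows that $\sum_eq_e^n(F_e)\ge1$, and some edge satisfies $q_e^n(F_e)\ge1/N$. For this edge, the Cauchy–Schwarz inequality and (9) give
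$$N^{-2}\le q_e^n(F_e)^2\le\tilde q_e^{\,n}(F_e)\,(1+C\rho^4)^n.$$
Since $R_n(l,\rho)\ge\tilde q_e^{\,n}(F_e)$ and $N\le C\rho^{-(2p-1)}$, part (i) follows.

**Step 5: proof of part (ii).** We have $\bar f_e/2\le q_e\le3\bar f_e/2$, so $cf_*\le q_e\le Cf_*$. All terms in (2) are therefore integrable. Taking expectations, we find an edge for which
$$Y=l(\theta(e^+),\xi)-l(\theta(e^-),\xi)$$
has nonpositive mean under $q_e$.

The two-sided density bound shows that the moment condition holds under $q_e$ with $C\beta$ in place of $\beta$. If $Y$ is almost surely constant, then $q_e^n(F_e)=1$. Otherwise, the Berry–Esseen theorem gives $q_e^n(F_e)\ge1/2-C\beta/\sqrt n$. By (9) and Pinsker's inequality, the total variation distance between $q_e^n$ and $\tilde q_e^{\,n}$ is at most $C\sqrt n\rho^2$. This proves part (ii). $\square$

### A.4 Proof of Theorem 2

Suppose that $l$ is strictly consistent. After subtracting the loss at one fixed parameter, we may assume that every $l_\theta=l(\theta,\cdot)$ belongs to $L^1(f_*)$. Write $\langle l_\theta,g\rangle=\int l_\theta g$. In this proof, constants may depend on $l$, but not on the mesh $\delta$ introduced in Step 3.

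**Step 1: a category argument.** By Baire's theorem, for some $m$ the set
$$E=\Big\{\theta\in\operatorname{int}\Theta_0:\int|l_\theta|f_*\le m\Big\}$$
is nonmeager. Let $W$ be the union of the members of a countable base in which $E$ is meager. Then $E\cap\overline W$ is meager. Hence there is an open ball $O\subset\operatorname{int}\Theta_0\setminus\overline W$, and $E$ is nonmeager in every nonempty open subset of $O$. Let $\theta_c$ be the center of $O$, and let $4r_1$ be its radius.

Fix a smooth immersion $\mu^\circ:\mathbb T^{p-1}\to\mathbb R^p$ with $\mu^\circ(0)=0$ and $\|\mu^\circ\|\le r_1$. Consider $(\mu_0,\Sigma_0)$ within distance $r_1$ of $\theta_c$, and a shape $\Sigma_1$ with $\|\Sigma_1-\Sigma_0\|_{\mathrm F}=2\rho\le r_1$. Put
$$\mu(\tau)=\mu_0+\mu^\circ(\tau),\qquad f_{\tau,i}=f_{(\mu(\tau),\Sigma_i)}\quad(i=0,1),$$
$$\Psi_j(\tau)=\int_0^1\psi_j\big(\tau,\ \Sigma_1+t(\Sigma_0-\Sigma_1),\ \Sigma_0-\Sigma_1\big)\,dt.$$
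By Lemma A.2, $\Psi_j(\tau)\in T_{\mu(\tau)}$ and
$$\sum_j\partial_j\Psi_j(\tau)=f_{\tau,0}-f_{\tau,1}+g_\tau,\qquad g_\tau\in T_{\mu(\tau)},\quad\|g_\tau\|_*\le C_0\rho.\tag{10}$$
The constant $C_0$ does not depend on $\rho,\mu_0,\Sigma_0,\Sigma_1$. We now fix $\rho\le r_1/2$ with $C_0\rho\le\kappa_0$.

For $\theta'\in O$, define
$$\gamma(\theta')=\inf\big\{\langle l_{\theta'}-l_\theta,f_\theta\rangle:\ \theta\in\Theta_0,\ \|\theta-\theta'\|\ge\rho\big\}.$$
By consistency, $\langle l_\theta,f_\theta\rangle=\inf_{\theta''}\langle l_{\theta''},f_\theta\rangle$. This is an infimum of continuous functions of $\theta$, so it is upper semicontinuous. The infimum defining $\gamma(\theta')$ is therefore attained, and it is positive by strict consistency.

Since $E$ is nonmeager in the ball of radius $r_1$ about $\theta_c$, there is $\gamma_0>0$ such that $E'=E\cap\{\gamma\ge\gamma_0\}$ is dense in some smaller open ball $V$ inside it. Let $(\mu_0,\Sigma_0)$ be the center of $V$, and choose $\Sigma_1$ as above.

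**Step 2: a bounded limit of the loss.** For each $\theta\in O$, choose a sequence $\theta_k\to\theta$ in $E$. If $\theta\in V$, choose it in $E'$. Along one fixed free ultrafilter on $\mathbb N$, define
$$\langle\tilde l_\theta,g\rangle=\lim_k\langle l_{\theta_k},g\rangle,\qquad g\in\mathcal B.$$
This is a linear functional of norm at most $m$. We claim that
$$\langle\tilde l_{\theta'}-\tilde l_\theta,\ f_\theta+g\rangle\ge0\qquad\text{for }\theta,\theta'\in O,\ g\in T_\mu,\ \|g\|_*\le\kappa_0.\tag{11}$$
Indeed, the functions $f_{\theta_k}+g(\cdot-\mu_k+\mu)$ converge to $f_\theta+g$ in $\mathcal B$. By Lemma A.1(i), they belong to $\mathcal P_{\theta_k}$ for large $k$. Consistency of $l$ at these laws gives (11) in the limit.

Write $\tilde l_{\tau,i}=\tilde l_{(\mu(\tau),\Sigma_i)}$, and define
$$F_\tau=\tilde l_{\tau,1}-\tilde l_{\tau,0},\qquad\Delta(\tau)=-\langle F_\tau,f_{\tau,1}\rangle.$$
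By (11), $\Delta\ge0$ everywhere. By the choice of $E'$, we have $\Delta(\tau)\ge\gamma_0$ whenever $(\mu(\tau),\Sigma_0)\in V$. This holds on a neighborhood of $\tau=0$.

**Step 3: summation over the torus.** Let $\operatorname{Av}$ denote the average over the grid of mesh $\delta$ in $\mathbb T^{p-1}$, where $1/\delta$ is an integer. Step 2 gives
$$\liminf_{\delta\to0}\operatorname{Av}\Delta>0.\tag{12}$$
By (10) and (11),
$$\sum_j\langle F_\tau,\partial_j\Psi_j(\tau)\rangle=\langle F_\tau,f_{\tau,0}+g_\tau\rangle+\Delta(\tau)\ge\Delta(\tau).\tag{13}$$
Fix $j$, and write $\tau^\pm=\tau\pm\delta\mathbf e_j$. Replacing the derivative by a backward difference and summing by parts gives
$$\operatorname{Av}\langle F_\tau,\partial_j\Psi_j(\tau)\rangle=-\delta^{-1}\operatorname{Av}\langle F_{\tau^+}-F_\tau,\Psi_j(\tau)\rangle+O(\delta).\tag{14}$$

For $i=0,1$, apply (11) at $(\mu(\tau),\Sigma_i)$ with $g$ a small multiple of $\pm\Psi_j(\tau)$. Then apply it at $(\mu(\tau^+),\Sigma_i)$ with $g=0$. These two applications give
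$$\big|\langle\tilde l_{\tau^+,i}-\tilde l_{\tau,i},\Psi_j(\tau)\rangle\big|
\le C\langle\tilde l_{\tau^+,i}-\tilde l_{\tau,i},f_{\tau,i}\rangle
\le C\langle\tilde l_{\tau^+,i}-\tilde l_{\tau,i},\ f_{\tau,i}-f_{\tau^+,i}\rangle.$$
After a second summation by parts, the average of the last expression equals
$$C\operatorname{Av}\langle\tilde l_{\tau,i},\ f_{\tau^-,i}-2f_{\tau,i}+f_{\tau^+,i}\rangle=O(\delta^2).$$
Thus the right-hand side of (14) is $O(\delta)$. By (13), $\operatorname{Av}\Delta=O(\delta)$, which contradicts (12). $\square$

### A.5 Proof of Theorem 3

**Part (i).** Let $c_1$ be the constant in (7), and put $t=c_1\rho/3$. Consider the region $\{\theta\in\Theta_0:\|\Phi_n(\theta)\|\le t\}$. On the event $Z_n\le t$, it contains $\theta_0$, and each of its points satisfies
$$c_1\|\theta-\theta_0\|\le\|\Phi(\theta)\|\le2t<c_1\rho.$$
By Lemma A.4, this event fails with probability at most $2e^{-cn\rho^2}$.

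**Part (ii).** Write $d=\|\mu-\mu_0\|$ and $\sigma=\|\Sigma-\Sigma_0\|_{\mathrm F}$. Integrating (5) along the segment from $\mu_0$ to $\mu$ gives
$$\frac1n\sum_i\big(\|\xi_i-\mu\|-\|\xi_i-\mu_0\|\big)\ge cd^2-Z_nd.$$
Let $K\ge1$, and suppose that $Z_n\le1/K$. Combining the last bound with (6), we obtain, for all $\theta\in\Theta_0$,
$$\frac{L_n(\theta)-L_n(\theta_0)}n\ge cKd^2-Cd+c\sigma^2-\frac2K\ge c_2\|\theta-\theta_0\|^2-\frac{C_2}K.\tag{15}$$
The last step uses $Cd\le cKd^2/2+C^2/(2cK)$.

Consider the region
$$\Big\{\theta\in\Theta_0:\ L_n(\theta)\le\inf_{\Theta_0}L_n+nC_2/K\Big\}.$$
By (15), it contains $\theta_0$, and each of its points satisfies $c_2\|\theta-\theta_0\|^2\le2C_2/K$. Take $K=\max\{1,3C_2/c_2\}/\rho^2$. The region then lies in the open ball of radius $\rho$ about $\theta_0$. By Lemma A.4, the event $Z_n\le1/K$ fails with probability at most $2e^{-cn\rho^4}$. $\square$

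### A.6 Proof of Corollary 1

The upper bounds follow from Theorem 3, with $B$ so large that $\mathcal P_\theta\subset\mathcal D_\theta(B)$ for all $\theta\in\Theta_0$. The condition $\alpha\ge e^{-cn}$, with $c$ small, ensures that the radii are at most one.

For the lower bound, let $C$ be the constant in Theorem 1(i). Put
$$\rho^4=c_3\log(1/\alpha)/n,\qquad c_3=1/(4pC).$$
Again $\alpha\ge e^{-cn}$ ensures that $\rho\le\rho_0$. For large $n$, the condition $\alpha\le n^{-p}$ gives $\rho^4\ge c_3/n\ge c_3\alpha^{1/p}$. By Theorem 1(i), every loss satisfies
$$R_n(l,\rho)\ge c\,\alpha^{1-1/(2p)}\,\alpha^{1/(4p)}=c\,\alpha^{1-1/(4p)}\ge c\,n^{1/4}\alpha.$$
The right-hand side exceeds $\alpha$ for $n\ge n_0$. By (1), no loss has a $(\rho,\alpha)$-accurate level region, and the same is then true at every smaller radius. $\square$
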